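# A Determinantal Information Criterion for High-Dimensional Mixtures and Latent Variable Models with Bounded Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper evaluates the marginal likelihood of Gaussian location mixtures, and of more general models $X=WZ+\xi$, from $N$ observations in dimension $D\le N$. We assume standard Gaussian noise, a fixed latent dimension, bounded latent variables and loadings, and a mildly regular prior. The data are bounded signals from a subspace of fixed dimension, plus noise. We prove that, with high probability, the marginal log-likelihood equals a maximized penalized log-likelihood up to $O(D+\log N)$. The penalty is the log-determinant of a small matrix obtained from one E-step. The bound is non-asymptotic, and it holds uniformly at, near and away from singularities, also for misspecified models.

If the data are i.i.d. from a known model in the class and the mixture ratios are unconstrained, the criterion can be evaluated to this accuracy in polynomial time. For a fixed number of components with bounded means and no separation, we also obtain polynomial-time proper density estimation and order selection at the Hellinger scale $\sqrt{(D+\log N)/N}$. This scale is optimal when $D\ge\log N$.

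## 1 Introduction

Bayesian model selection compares marginal likelihoods. For a regular model, BIC gives the marginal log-likelihood up to a term proportional to the number of parameters. Mixtures and most other latent variable models are singular, and BIC does not apply to them.

Fujimaki and Morinaga [5] proposed applying the Laplace method to the complete data. This gives the factorized information criterion (FIC), and their FAB algorithm maximizes a lower bound of it. In that bound, a component with $D$ parameters and expected size $n_c$ is charged $\frac D2\log n_c$. They expected the approach to extend to other latent variables, and Hayashi, Maeda and Fujimaki [6] gave a general version. The aim is a prior-free approximation of the marginal likelihood that uses only the output of an E-step and survives singularities.

Existing theory meets this aim in part. In fixed dimension, the leading penalty is a learning coefficient times $\log N$ [13]. The coefficient must be derived model by model, and it jumps when the truth crosses a singularity. The singular BIC [4] takes these coefficients as input, and WBIC [14] replaces them by posterior sampling. Factorized bounds have different coefficients [11, 12]. All of these results fix the dimension and the truth. High-dimensional approximations are available for regular regression models [2] and for principal component analysis [7].

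This paper gives such an approximation for a class of singular models in high dimension, under assumptions **A1**–**A3** of Section 2.

**Determinantal Information Criterion** Let $\boldsymbol Z$ be the matrix whose rows are the latent vectors. The FAB penalty is $\frac D2\log\det\mathbb E[\boldsymbol Z^T\boldsymbol Z]$, with a posterior expectation. We show that, away from the boundary of the parameter set, the correct penalty is

$$\frac D2\log\det\Big(I+\frac{\mathbb E[\boldsymbol Z]^T\,\mathbb E[\boldsymbol Z]}{D}+\frac{\mathbb E[\boldsymbol Z^T\boldsymbol Z]}{\sqrt{ND}}\Big).$$

We call the resulting criterion dFIC. The middle term is an instance of Louis's missing information principle [8]. The last term is the cost of directions that are invisible at second order. For merged mixture components in fixed dimension, this cost underlies the analysis in [9].

**Polynomial-Time Inference** Principal components followed by a grid search is a standard way to learn mixtures [1, 10]. We enlarge the principal subspace by the directions that one M-step would produce. For data from a known model in the class, this reaches the maximum log-likelihood up to $O(D+\log N)$.

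For fixed latent dimension and bounded signals, the results are as follows.

1. dFIC is within $O(D+\log N)$ of the marginal log-likelihood (Theorem 5). The penalty can be of order $D\log(N/D)$, and the BIC and FAB penalties can be wrong by that order (Section 5.1).
2. For i.i.d. data from a known model in the class, with unconstrained mixture ratios, dFIC is computable to that accuracy in polynomial time, also for underfitted candidates (Theorem 8).
3. Under the same conditions, the fitted density has Hellinger error $O(\sqrt{(D+\log N)/N})$ (Theorem 7).

For item 3, Doss, Wu, Yang and Zhou [3] proved that $\sqrt{D/N}$ is the minimax rate for bounded location mixtures, and attained it in polynomial time for two components. We know of no earlier polynomial-time proper estimator that attains it for three or more.

## 2 Preliminaries

A model $M$ generates $X=WZ+\xi\in\mathbb R^D$. Here $\xi\sim\mathcal N(0,I)$, and $Z\in\mathbb R^C$ is independent of $\xi$ with law $P_\alpha=\sum_{j=1}^J\alpha_jP_j$. The parameter is $\theta=(\alpha,W)$, the density is $p_\theta$, and $\ell(\theta)=\sum_{n\le N}\log p_\theta(x_n)$.

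**A1** The $P_j$ are fixed laws on $\{\|z\|_1\le1\}$. The ratio $\alpha$ ranges over a closed subset $\mathcal A$ of the simplex. $W$ ranges over the set $\mathcal W$ of $D\times C$ matrices whose columns satisfy $|w_c|\le R$.

Gaussian mixtures have $J=C$, with $P_c$ the point mass at the $c$-th unit vector. Binary latent feature models, factor models with bounded factors, and mixtures of such factor models also satisfy **A1** after rescaling $Z$.

**A2** Under the prior $\pi$, $W$ and $\alpha$ are independent. The density of $W$ relative to the uniform law on $\mathcal W$ lies in $[e^{-\kappa D},e^{\kappa D}]$. For all $\alpha\in\mathcal A$ and $0<\epsilon\le1/2$, we have $\pi\{\alpha':\alpha'\ge(1-\epsilon)\alpha\}\ge\epsilon^\kappa$.

Examples are a Dirichlet prior on $\alpha$ and truncated $\mathcal N(0,I/D)$ priors on the columns. The marginal likelihood is $p(\boldsymbol x^N|M)=\int e^{\ell}\,d\pi$.

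**A3** The data are $x_n=s_n+\xi_n$, where all $s_n$ and $\xi_n$ are independent and $\xi_n\sim\mathcal N(0,I)$. The signals satisfy $|s_n|\le R$ and lie in an unknown subspace $S$ of dimension $r$, where $1\le r<D\le N$.

The signals may otherwise have any laws, and they may be deterministic.

Put $\Lambda=D+\log N$, so that $\Lambda\le2\sqrt{ND}\le2N$. Fix any $\nu\ge1$. "With high probability" (w.h.p.) means with probability at least $1-e^{-\nu\Lambda}$. The positive constants $K$ and $c$ may change from line to line. They depend only on $C,J,R,r,\kappa,\nu$.

W.h.p. $\max_n|x_n|\le K\sqrt\Lambda$, and we work on this event. We write $\mathcal E=e^{K(1+|y|)}$ for an envelope in a variable $y$ of fixed dimension. $\Pi_T$ is the projector onto a subspace $T$, and $W\subset T$ means that the columns of $W$ lie in $T$.

The Hellinger distance is defined by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It satisfies $h^2\le\mathrm{KL}\le\chi^2$ and, by the Cauchy–Schwarz inequality,

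$$|\mathbb E_p\psi-\mathbb E_{p'}\psi|^2\le2h^2(p,p')\,(\mathbb E_p\psi^2+\mathbb E_{p'}\psi^2).\tag{1}$$

**Lemma 1** *Let $v$ be a random vector of fixed dimension with $|v|\le R$. Let $\gamma$ be the standard Gaussian law, and let $\gamma_v$ be its convolution with the law of $v$. Then*

$$c\big(|\mathbb Ev|^2+(\mathbb E|v|^2)^2\big)\le h^2(\gamma_v,\gamma)\le\chi^2(\gamma_v\|\gamma)\le K\big(|\mathbb Ev|^2+(\mathbb E|v|^2)^2\big).$$

**Proof.** For the first inequality, apply (1) to the coordinates of $y$ and to $|y|^2$. For the last, $\chi^2=\mathbb Ee^{\langle v,v'\rangle}-1$ with an independent copy $v'$, and $e^{\langle v,v'\rangle}-1\le\langle v,v'\rangle+K|v|^2|v'|^2$. ∎

## 3 Determinantal Information Criterion for Latent Variable Models

An E-step at $\theta$ gives the posterior means $m_n=\mathbb E_\theta[Z|x_n]$ and the matrices

$$A(\theta)=\sum_nm_nm_n^T,\qquad B(\theta)=\sum_n\mathbb E_\theta[ZZ^T|x_n],\qquad G(\theta)=\sum_nx_nm_n^T.$$

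For a mixture, $B$ is the diagonal matrix of expected component sizes, and $A$ is the Gram matrix of the responsibilities.

Let $\Delta(W)$ be diagonal with entries $\Delta_c=(1+N^{-1}-|w_c|^2/R^2)^{-1}\in[\frac12,N]$. It is comparable to $I$ unless $W$ is near the boundary of $\mathcal W$. Define

$$H(\theta)=\Delta(W)+\frac{A(\theta)}D+\frac{B(\theta)}{\sqrt{ND}},\qquad\Phi(\theta)=\ell(\theta)-\frac D2\log\det H(\theta),$$

$$\mathrm{dFIC}(\boldsymbol x^N,M)=\max_{\theta\in\mathcal A\times\mathcal W}\Phi(\theta).\tag{2}$$

We write $\mathrm{dFIC}_T$ for the same maximum restricted to $W\subset T$.

The proof splits $W$ into a part in $S$ and a part orthogonal to $S$. The first part has a fixed number of coordinates, so its singularities affect only the $O(\log N)$ term. The dependence on the second part has the same form in every model.

### 3.1 Uniform Deviations

**Lemma 2** *Let $\omega$ range over a bounded set of fixed dimension, and let $\beta(\omega)\in[0,K]$ be $K$-Lipschitz. Let $f_\omega:\mathbb R^k\to\mathbb R$ be smooth, with $k$ fixed, and suppose*

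$$|\nabla f_\omega(y)|\le\min\{\beta(\omega)\mathcal E,\ K(1+|y|)\},\qquad|f_\omega(y)-f_{\omega'}(y)|\le\mathcal E\,|\omega-\omega'|.$$

*Then w.h.p., for all $\omega$ and all $O\in\mathbb R^{D\times k}$ of operator norm at most one,*

$$\Big|\sum_n\big(f_\omega(O^Tx_n)-\mathbb Ef_\omega(O^Tx_n)\big)\Big|\le K\big(\beta(\omega)\sqrt{N\Lambda}+\Lambda\big).$$

**Proof.** Fix $\omega$. Put $\delta=\|O-O'\|$ and $Y_n=f_\omega(O^Tx_n)-f_\omega(O'^Tx_n)$. Write $Y_n$ as an integral of the gradient along the segment from $O'$ to $O$. In its $p$-th power, $p\ge2$, use the first gradient bound twice and the second $p-2$ times. Hölder's inequality and Gaussian moments give $\mathbb E|Y_n|^p\le p!\,\beta^2(K\delta)^p$. By Bernstein's inequality,

$$\Big|\sum_n(Y_n-\mathbb EY_n)\Big|\le K\delta(\beta\sqrt{Nu}+u)$$

with probability at least $1-2e^{-u}$.

The operator-norm ball has a $2^{-j}$-net of size at most $(3\cdot2^j)^{Dk}$. Chain along these nets from $O=0$, where the centered sum vanishes. Take $u=K'j\Lambda$ at level $j$, with $K'$ large, and sum over $j$. This proves the bound for fixed $\omega$, with any prescribed $\nu$.

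Finally, take a union bound over an $e^{-K\Lambda}$-net for $\omega$, which has $e^{O(\Lambda)}$ points. The Lipschitz assumptions extend the bound to all $\omega$, because $N\mathcal E\le e^{O(\Lambda)}$ on the data. ∎

### 3.2 Expansion in Orthogonal Directions

Let $U,V\in\mathcal W$ satisfy $U^TV=0$. We suppress $\alpha$ in the notation, and we evaluate $m_n$, $A$ and $G$ at $U$ unless stated otherwise. Put

$$\bar B=\mathbb E_\alpha ZZ^T,\qquad\tau=\operatorname{tr}(V\bar BV^T),\qquad Q=\operatorname{tr}(VAV^T)+N\tau^2.$$

**Lemma 3** *W.h.p. the following hold for all such $\alpha,U,V$. Here $\Pi$ projects onto the column space of $V$, and $m_n'$ is the posterior mean at $U+V$.*

*(a)* $\big|\ell(U+V)-\ell(U)-\operatorname{tr}V^TG+\frac12\operatorname{tr}VAV^T\big|\le K\big(\Lambda+N\tau^2+\tau\sum_n\mathbb E|\Pi s_n|^2\big)$.

*(b) If $V\subset S^\perp$, then* $\ell(U+V)-\ell(U)-\operatorname{tr}V^TG\le K\Lambda-cQ$.

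*(c)* $cN\bar B-K\Lambda I\preceq B(U)\preceq KN\bar B+K\Lambda I$.

*(d)* $\sum_n(m_n'-m_n)(m_n'-m_n)^T\preceq K(N\tau\bar B+\Lambda I)$.

**Proof.** *Reduction.* Take polar decompositions $U=O_1L_1$ and $V=O_2L_2$. The partial isometries $O_1,O_2$ have orthogonal ranges, so $\|[O_1,O_2]\|\le1$. Put $y_i=O_i^Tx$ and $v=L_2z$. The posterior at $U$ is

$$q(dz)\propto e^{\langle L_1z,y_1\rangle-|L_1z|^2/2}P_\alpha(dz).$$

Its density relative to $P_\alpha$ lies in $[\mathcal E^{-1},\mathcal E]$. Hence $t=\mathbb E_q|v|^2$ lies in $[\tau/\mathcal E,\tau\mathcal E]$. Define

$$e_v=e^{\langle v,y_2\rangle-|v|^2/2},\qquad\eta=\mathbb E_qe_v-1,\qquad l=\langle\mathbb E_qv,y_2\rangle,\qquad\epsilon=\eta-l.$$

Orthogonality gives $p_{U+V}(x)/p_U(x)=1+\eta\ge\mathcal E^{-1}$.

We have $|e_v-1|\le|v|\mathcal E$ and $|e_v-1-\langle v,y_2\rangle|\le|v|^2\mathcal E$, with the same bounds for the gradients in $y_2$. Differentiating $\mathbb E_q\psi$ in $y_1$ gives $\operatorname{Cov}_q(L_1z,\psi)$, whose norm is at most $2R\,\mathbb E_q|\psi|$. Therefore

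$$|\eta|,\ |\nabla\eta|\le\sqrt t\,\mathcal E,\qquad|\epsilon|,\ |\nabla\epsilon|\le t\,\mathcal E.$$

*Deviations.* Take $\omega=(\alpha,L_1,L_2,b)$ with $|b|\le1$. We apply Lemma 2 to four functions.

| Function | $\beta(\omega)$ |
|---|---|
| $f_1=\log(1+\eta)-l$ | $\tau$ |
| $f_2=\lvert\mathbb E_qv\rvert^2$ | $\tau$ |
| $f_3=\mathbb E_q\langle b,z\rangle^2$ | $b^T\bar Bb$ |
| $f_4=\langle b,m'-m\rangle^2$ | $\tau\,b^T\bar Bb$ |

For $f_1$, the bound $\beta\mathcal E$ follows from $\nabla f_1=\nabla\epsilon-\eta\nabla\eta/(1+\eta)$. For $f_2$ and $f_3$, it follows from the covariance formula. For $f_4$, write

$$m'-m=\mathbb E_q[z(e_v-1-\eta)]/(1+\eta).$$

By the Cauchy–Schwarz inequality, $\langle b,m'-m\rangle$ and its gradient are at most $\sqrt{\tau\,b^T\bar Bb}\;\mathcal E$.

The gradient bound $K(1+|y|)$ holds because all posterior moments are bounded. The Lipschitz bound in $\omega$ holds because every integral is linear in $\alpha$, its integrand has derivatives at most $\mathcal E$, and every denominator is at least $\mathcal E^{-1}$.

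*Means.* We have $c\beta\le\mathbb Ef_3\le K\beta$ and $\mathbb Ef_4\le K\beta$, with the respective values of $\beta$. Together with Lemma 2 and Young's inequality, this proves (c) and (d).

Summed over the data, $f_1$ gives $\ell(U+V)-\ell(U)-\operatorname{tr}V^TG$, and $f_2$ gives $\operatorname{tr}VAV^T$. Condition on $s_n$ and $y_1$. Then $y_2=\sigma+g$, where $|\sigma|=|\Pi s_n|$ and $g$ is standard Gaussian on the range of $L_2$. Taylor's formula gives

$$f_1=\epsilon-\tfrac12l^2+\big(\tfrac13l^3-l\epsilon\big)+O(t^2\mathcal E).$$

We average each term over $g$.

- The mean of $\epsilon$ is $\mathbb E_q(e^{\langle v,\sigma\rangle}-1-\langle v,\sigma\rangle)=O(t|\sigma|^2)$.
- The mean of $l^2$ is $f_2+O(t|\sigma|^2)$.
- The term $\frac13l^3-l\epsilon$ has mean zero at $\sigma=0$, because then $\mathbb E[g(e_v-1-\langle v,g\rangle)]=0$. Its gradient is at most $t^{3/2}\mathcal E$, so its mean is $O(t^{3/2}|\sigma|)=O(t^2+t|\sigma|^2)$.

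Thus $|\mathbb E(f_1+f_2/2)|\le K(\tau^2+\tau\,\mathbb E|\Pi s_n|^2)$, and Lemma 2 gives (a).

If $V\subset S^\perp$, then $\sigma=0$, and the conditional mean of $f_1$ is $-\mathrm{KL}(\gamma\|\gamma_v)$. By Lemma 1, this is at most $-c(f_2+t^2)$. Also $\mathbb Et^2\ge c\tau^2$. Apply Lemma 2 to $f_1$ and $f_2$, and absorb $\tau\sqrt{N\Lambda}$ by Young's inequality. This proves (b). ∎

Since $\Delta\succeq I/2$ and $\Lambda\le2\sqrt{ND}$, part (c) gives

$$c\bar H\preceq H\preceq K\bar H,\qquad\text{where }\ \bar H=\Delta+A/D+\sqrt{N/D}\,\bar B.\tag{3}$$

Replacing $H$ by $\bar H$ therefore changes $\Phi$ by $O(D)$.

**Lemma 4** *W.h.p., for all $\alpha$ and all $U,V\in\mathcal W$ with $U\subset S$ and $V\subset S^\perp$,*

$$-K(\Lambda+Q)\le\ell(U+V)-\ell(U)\le K\Lambda-cQ.\tag{4}$$

*If also $U+V\in\mathcal W$, and $O$ is an orthogonal map that fixes $S$ pointwise, then*

$$\Phi(U+V)\le\Phi(U)+K\Lambda-cQ,\tag{5}$$

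$$\Phi(U+OV)\ge\Phi(U+V)-K(\Lambda+Q).\tag{6}$$

**Proof.** Fix $(\alpha,U)$. Let $\bar Z$ have rows $m_n$, and let $\Xi$ have rows $\Pi_{S^\perp}\xi_n$. These matrices are independent. If $\Pi'$ projects onto the column space of $\bar Z$, then for all $V$,

$$|\operatorname{tr}V^TG|=|\langle\bar ZV^T,\Pi'\Xi\rangle|\le(\operatorname{tr}VAV^T)^{1/2}\,\|\Pi'\Xi\|_F.$$

Given $\bar Z$, $\|\Pi'\Xi\|_F^2$ is chi-squared with at most $CD$ degrees of freedom. The pair $(\alpha,U)$ has fixed dimension, so a union bound over an $e^{-K\Lambda}$-net gives

$$|\operatorname{tr}V^TG|\le K\sqrt{\Lambda(1+Q)}$$

uniformly. Parts (a) and (b) of Lemma 3 now give (4).

By Lemma 3(d), $A(U)\preceq2A(U+V)+K(N\tau\bar B+\Lambda I)$. Also $\Delta(U)\preceq\Delta(U+V)$. Hence

$$\bar H(U)\preceq K\big(\Lambda/D+\tau\sqrt{N/D}\big)\,\bar H(U+V).$$

Since $\log u\le u$, the penalty at $U$ exceeds that at $U+V$ by at most $K(\Lambda+\tau\sqrt{ND})$. With (4) and Young's inequality, this gives (5).

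Replacing $V$ by $OV$ preserves $Q$, $\tau$ and $\Delta(U+V)$. Two uses of Lemma 3(d) give the last matrix inequality with $\bar H(U+OV)$ on the left. With (4), this gives (6). ∎

### 3.3 Accuracy for the Marginal Likelihood

**Theorem 5** *Under **A1**–**A3**, w.h.p.,*

$$\big|\log p(\boldsymbol x^N|M)-\mathrm{dFIC}(\boldsymbol x^N,M)\big|\le K(D+\log N),$$

*and $\mathrm{dFIC}_S\ge\mathrm{dFIC}-K\Lambda$.*

**Proof.** The second claim follows from (5). It remains to compare the integral with $\mathrm{dFIC}_S$. We use $\operatorname{vol}\mathcal W=D^{-CD/2}e^{O(D)}$ and $\frac12I\preceq\bar H\preceq3NI$.

*Upper bound.* Write $W\in\mathcal W$ as $U+V$, with $U\subset S$ and $V\subset S^\perp$. The column constraints give $\operatorname{tr}(V\Delta(U)V^T)\le CR^2$. Also $\sqrt{ND}\,\tau\le N\tau^2+D$. Thus

$$Q\ge D\operatorname{tr}(V\bar H(U)V^T)-KD.$$

By (4) and a Gaussian integral, the integral over admissible $V$ satisfies

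$$\int e^{\ell(U+V)}\,dV\le e^{\ell(U)+K\Lambda}\,(K/D)^{C(D-r)/2}\,\det\bar H(U)^{-(D-r)/2}.$$

After division by $\operatorname{vol}\mathcal W$, the right side is at most $e^{\Phi(U)+K\Lambda}$. The range of $U$ has volume at most $K$. Integrating over $U$ and $\alpha$, and using **A2**, gives the upper bound.

*Lower bound.* Let $(\alpha,U)$ attain $\mathrm{dFIC}_S$. Consider the parameters $(\alpha',U'+V)$ with $U'\subset S$, $V\subset S^\perp$ and

$$\alpha'\ge(1-\tfrac1N)\alpha,\qquad\big|u_c'-(1-\tfrac1N)u_c\big|\le\tfrac R{2N},\qquad\operatorname{tr}(V\bar H(\alpha,U)V^T)\le\tfrac{R^2}2.$$

By convexity, $|u_c'|^2\le(1-\frac1N)|u_c|^2+\frac{R^2}{4N}$. Therefore

$$R^2-|u_c'|^2\ge\frac{R^2}{2\Delta_c(U)}\ge|v_c|^2,$$

so $U'+V\in\mathcal W$.

On this set $Q\le KD$, so (4) gives $\ell(\alpha,U+V)\ge\ell(\alpha,U)-K\Lambda$. Passing to $\alpha'$ lowers $\ell$ by at most $2$. Passing to $U'$ lowers it by at most $K\sqrt\Lambda$, because the gradient of $\ell$ in $W$ is at most $KN\sqrt\Lambda$.

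By **A2** and the volume of an ellipsoid, the set has prior mass at least $e^{-K\Lambda}\det\bar H(\alpha,U)^{-(D-r)/2}$. Hence $\log p(\boldsymbol x^N|M)\ge\Phi(\alpha,U)-K\Lambda$. ∎

## 4 Polynomial-Time Inference Algorithm

In this section the data are i.i.d. with density $p^\star$, and $\ell^\star=\sum_n\log p^\star(x_n)$.

### 4.1 Likelihood and Hellinger Distance

**Lemma 6** *Under **A1** and **A3**, w.h.p., every $\theta$ satisfies*

$$\ell(\theta)-\ell^\star\le K\Lambda-cNh^2(p_\theta,p^\star).$$

**Proof.** Write $W=U+V$ as in Lemma 4, and put $h_0=h(p_U,p^\star)$. For fixed $(\alpha,U)$, we have $\mathbb Ee^{(\ell(U)-\ell^\star)/2}\le e^{-Nh_0^2/2}$. Markov's inequality and an $e^{-K\Lambda}$-net give $\ell(U)-\ell^\star\le K\Lambda-Nh_0^2$ uniformly. By (4), it suffices to prove

$$Nh^2(p_{U+V},p_U)\le K(Q+Nh_0^2+\Lambda).$$

The two densities have the same marginal on $S$. Conditioning on that projection and applying Lemma 1 gives

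$$h^2(p_{U+V},p_U)\le K(\mathbb E_{p_U}f_2+\tau^2).$$

Since $0\le f_2\le R^2$, we have $\mathbb E_{p_U}f_2\le2\,\mathbb E_{p^\star}f_2+2R^2h_0^2$. Finally, Lemma 2 gives $N\mathbb E_{p^\star}f_2\le K(Q+\Lambda)$. ∎

### 4.2 Subspace Search

For the algorithms we assume that $\mathcal A$ is the whole simplex. We count real arithmetic operations, including exponentials, logarithms and eigendecomposition at its usual polynomial cost. Each E-step integral against a $P_j$ has unit cost. For mixtures these integrals are point evaluations.

For a subspace $T$ of fixed dimension, define a grid $\mathcal G(T)$ as the image of the parameters with $W\subset T$ under the following rounding.

- In an orthonormal basis of $T$, round the entries of $W$ toward zero to multiples of $N^{-6}$.
- Round every ratio except a largest one down to a power of $1-N^{-6}$, or to zero if it is below $e^{-N}$. Give the remainder to that largest ratio.

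The grid has $N^{O(1)}$ points, and rounding does not lengthen any column. The likelihood ratio between two values of $z$ at a data point is at most $e^{K\sqrt N}$. Thus a perturbation of this size changes each log-density, and each posterior in total variation, by at most $KN^{-5}$. It changes $\Delta$ by at most $KN^{-4}$. Consequently it changes $\ell$ and $\Phi$ by at most $K$.

---

**Algorithm 1** Subspace search

**input:** $\boldsymbol x^N$ and a model $M^\star$ of latent dimension $C$
**output:** $\hat\theta=(\hat\alpha,\hat W)$ and $\hat S$

1. Let $S_0$ be the span of the top $C$ eigenvectors of $\sum_nx_nx_n^T$.
2. For each $\theta\in\mathcal G(S_0)$, run one E-step. Let $T_\theta$ be spanned by $S_0$ and the columns of $G(\theta)$.
3. Let $\hat\theta$ maximize $\ell$ over the union of the grids $\mathcal G(T_\theta)$.
4. Let $\hat S$ be any $C$-dimensional subspace that contains the columns of $\hat W$.

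---

**Theorem 7** *Suppose that $M^\star$ satisfies **A1** with unconstrained ratios, that $p^\star$ belongs to $M^\star$, and that $C<D\le N$. Algorithm 1 runs in time $N^{O(1)}$, with exponent depending only on $C$ and $J$. W.h.p.,*

$$\ell(\hat\theta)\ge\max_\theta\ell(\theta)-K\Lambda,\qquad h^2(p_{\hat\theta},p^\star)\le K\,\frac{D+\log N}N.$$

**Proof.** Let $(\alpha^\star,W^\star)$ generate the data, so that **A3** holds with $r=C$. Put $\Sigma=\mathbb Es_ns_n^T$. Lemma 2 with $f(y)=y^2$ gives

$$\Big\|\frac1N\sum_nx_nx_n^T-I-\Sigma\Big\|\le K\sqrt{\Lambda/N}.$$

The subspace $S_0$ captures at least as much of the sample second moment as $S$ does. Hence

$$\mathbb E|\Pi_{S_0^\perp}s_n|^2\le K\sqrt{\Lambda/N}.\tag{7}$$

Put $V=\Pi_{S_0^\perp}W^\star$, and round $(\alpha^\star,\Pi_{S_0}W^\star)$ to $\theta=(\alpha,U)\in\mathcal G(S_0)$. Then $U+V\in\mathcal W$ and $\ell(U+V)\ge\ell^\star-K$. By (7), $\tau\le K\sqrt{\Lambda/N}$.

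Let $V'$ be the projection of $V$ onto the column space of $\Pi_{S_0^\perp}G(\theta)$. This projection preserves $\operatorname{tr}V^TG$. It does not increase $\operatorname{tr}VAV^T$, $\tau$ or any column norm. By (7), the error in Lemma 3(a) is at most $K\Lambda$ for both $V$ and $V'$. That lemma is uniform, so it applies although these matrices depend on the data. Therefore

$$\ell(U+V')\ge\ell(U+V)-K\Lambda.$$

Since $U+V'\subset T_\theta$, a final rounding gives $\ell(\hat\theta)\ge\ell^\star-K\Lambda$. Both claims follow from Lemma 6. ∎

### 4.3 Evaluation of the Criterion

The one subspace $\hat S$ serves for any candidate model, including models that do not contain the truth.

**Theorem 8** *Assume the conditions of Theorem 7. Let $M$ be any model satisfying **A1** and **A2** with unconstrained ratios. W.h.p.,*

$$\Big|\log p(\boldsymbol x^N|M)-\max_{\theta\in\mathcal G(\hat S)}\Phi(\theta)\Big|\le K(D+\log N).$$

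*Here $\Phi$ and the grid are those of $M$, and $K$ depends on the constants of both models. The maximum is computable in time $N^{O(1)}$.*

**Proof.** By Theorem 5 and rounding, it suffices to show $\mathrm{dFIC}_{\hat S}\ge\mathrm{dFIC}-K\Lambda$. Let $r$ be the latent dimension of $M^\star$.

*Good subspaces.* For an $r$-dimensional subspace $T$, let $p_T^\star$ be the law of $\Pi_Ts_n+\xi_n$. It has the same marginal on $T$ as $p^\star$. Conditioning on that projection and applying Lemma 1 gives

$$\chi^2(p^\star\|p_T^\star)\le Kh^2(p^\star,p_T^\star).$$

Both $p_{\hat\theta}$ and $p^\star_{\hat S}$ are products of a law on $\hat S$ with standard Gaussian noise. Hence $h(p_{\hat\theta},p^\star_{\hat S})\le h(p_{\hat\theta},p^\star)$. By Theorem 7, there is a constant $K_1$ such that w.h.p. $T=\hat S$ satisfies

$$N\chi^2(p^\star\|p_T^\star)\le K_1\Lambda.$$

Call a subspace with this property *good*.

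*A fixed good subspace.* Data drawn from $p_T^\star$ satisfy **A3** with $T$ in place of $S$. By Theorem 5, for any $\nu'$ there is a $K$ such that

$$\mathrm{dFIC}_T\ge\mathrm{dFIC}-K\Lambda\tag{8}$$

fails with probability at most $e^{-\nu'\Lambda}$ under that law. If $T$ is good, the Cauchy–Schwarz inequality bounds the failure probability under $p^\star$ by $e^{(K_1-\nu')\Lambda/2}$.

Fix a subspace $\bar S\supseteq S$ of dimension $\min(2r,D)$. The good subspaces of $\bar S$ have an $N^{-6}$-net in projector norm, consisting of $N^{O(1)}$ good subspaces. Choose $\nu'$ large and take a union bound. Projecting a maximizer onto a nearby subspace changes $\Phi$ by at most $K$. Thus w.h.p. (8) holds for all good $T\subseteq\bar S$.

*Rotation.* There are a subspace $T\subseteq\bar S$ and an orthogonal map $O$ fixing $S$ pointwise such that $\hat S=OT$. Such a map preserves $p^\star$, so $T$ is good.

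Let $(\alpha,U+V)$ attain $\mathrm{dFIC}_T$, with $U\subset S$ and $V\subset S^\perp$. Since $\Phi(U)\le\mathrm{dFIC}$, (5) and (8) force $Q\le K\Lambda$. Then (6) gives $\Phi(U+OV)\ge\mathrm{dFIC}-K\Lambda$. The columns of $U+OV$ lie in $\hat S$, which completes the proof. ∎

### 4.4 Component Selection

Let $M_k$ be the $k$-component Gaussian location mixture with means of norm at most $R$. Run Algorithm 1 on $M_1,\dots,M_{C_{\max}}$, and let $\hat\ell_k$ be the resulting log-likelihoods. Let $\hat C$ be the smallest $k$ with $\hat\ell_k\ge\max_j\hat\ell_j-K_0\Lambda$.

**Corollary 9** *Let $p^\star\in M_{C^\star}$, where $C^\star\le C_{\max}<D\le N$. Let $\delta$ be the Hellinger distance from $p^\star$ to $M_{C^\star-1}$, with $\delta=\infty$ if $C^\star=1$. There are $K_0$ and $K$, depending only on $C_{\max},R,\nu$, such that w.h.p. $\hat C\le C^\star$, with equality if $N\delta^2\ge K\Lambda$.*

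**Proof.** Theorem 7 gives $\hat\ell_{C^\star}\ge\ell^\star-K'\Lambda$. Lemma 6 gives $\hat\ell_k\le\ell^\star+K'\Lambda$ for all $k$. For $k<C^\star$, it gives $\hat\ell_k\le\ell^\star+K'\Lambda-cN\delta^2$. Take $K_0=2K'$ and $K>4K'/c$. ∎

A standard second-moment calculation shows that $N\delta^2\gtrsim D$ is necessary in the worst case. Take $p^\star=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, with $\mu$ uniform on $\{\pm\sqrt{a/D}\}^D$ and $a\le\min(1,R^2)$. Applying (1) to the first two moments along $\mu$ gives $\delta\ge ca$. The likelihood ratio against pure noise has second moment

$$\mathbb E\cosh^N\langle\mu,\mu'\rangle\le(1-Na^2/D)^{-1/2}.$$

When $Na^2\le D/2$, the two laws of the sample are therefore within total variation $1/3$.

## 5 Examples

### 5.1 Symmetric Gaussian Mixture

Let $C=1$, and let $Z=\pm1$ with equal probabilities. Here $B=N$, so the BIC and FAB penalties are both $\frac D2\log N$. This becomes $\frac D2\log(N/D)$ once the volume of the prior is accounted for.

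**Corollary 10** *Assume **A2** and $2\le D\le N$. Let the data come from this model with parameter $\mu$, where $|\mu|\le R/2$. W.h.p.,*

$$\log p(\boldsymbol x^N|M)=\ell(\mu)-\frac D2\log\Big(\frac{N|\mu|^2}D+\sqrt{\frac ND}\Big)+O(\Lambda).$$

**Proof.** We have $A(w)=\sum_n\tanh^2\langle w,x_n\rangle$. Apply Lemma 2 to $\tanh^2(\omega y)$ with $\beta=\omega^2$. It shows that $H(w)$ is within constant factors of $\Delta(w)+N|w|^2/D+\sqrt{N/D}$. Taking $w=\mu$ gives the lower bound on dFIC.

For general $w$, put $u=\sqrt{N/D}\,\big||w|^2-|\mu|^2\big|$. Apply (1) to the squared norm of the projection onto $\operatorname{span}(w,\mu)$. With Lemma 6, this gives $\ell(w)\le\ell(\mu)+K\Lambda-cDu^2$. The penalty at $w$ is smaller than that at $\mu$ by at most $\frac D2\log(K(1+u))$. Hence $\Phi(w)\le\Phi(\mu)+K\Lambda$, and Theorem 5 applies. ∎

As the components separate, the true penalty rises continuously from $\frac D4\log(N/D)$ to $\frac D2\log(N/D)$. No single learning coefficient describes this range. At its lower end, BIC and FAB charge twice the true penalty.

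### 5.2 Learning Coefficients

Fix $D>C$, a model satisfying **A1** and **A2**, and a density $p^\star$ in that model. For each $\theta$ with $p_\theta=p^\star$, put

$$\rho(\theta)=\operatorname{rank}\mathbb E[m_1m_1^T]+\operatorname{rank}\bar B.$$

**Corollary 11** *Suppose that the minimum $\rho^\star$ of $\rho$ is attained at a point with all $|w_c|<R$. For i.i.d. data from $p^\star$, with probability tending to one as $N\to\infty$,*

$$\Big|\ell^\star-\log p(\boldsymbol x^N|M)-\frac{D\rho^\star}4\log N\Big|\le K\log N.$$

*Thus the learning coefficient, when it exists, is $D\rho^\star/4$ up to a constant independent of $D$.*

**Proof.** At the minimizing point, let $r_1\le r_2$ be the two ranks. Almost surely $A$ has rank at most $r_1$, and its range lies in that of $\bar B$. Hence $\log\det\bar H\le\frac{r_1+r_2}2\log N+O(1)$, which gives the lower bound on dFIC.

By Lemma 6 and compactness, every maximizer of $\Phi$ approaches the set $\{\theta:p_\theta=p^\star\}$. Moreover, $A/N$ converges uniformly to its continuous mean. Near a point of this set with ranks $r_1\le r_2$, the first $r_1$ eigenvalues of $\bar H$ are therefore at least of order $N$. The first $r_2$ are at least of order $\sqrt N$.

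A finite cover of the set gives $\log\det\bar H\ge\frac{\rho^\star}2\log N-O(1)$ at the maximizer. Lemma 6 and Theorem 5 finish the proof. ∎

## 6 Summary and Future Work

For linear-Gaussian latent variable models with bounded signals and fixed latent dimension, the marginal log-likelihood is a maximized penalized log-likelihood up to $O(D+\log N)$. Like the FAB penalty, the new penalty is read off from an E-step. It differs in using the Gram matrix of the posterior means. For data from a known model in the class with unconstrained ratios, the criterion and a proper estimator with Hellinger error $O(\sqrt{\Lambda/N})$ are computable in polynomial time.

The results have three main limitations.

- The approximation is informative when both $D$ and $N/D$ are large. It does not resolve log Bayes factors of order $D+\log N$, such as the cost of an empty component.
- The constants and the running-time exponent grow with the latent dimension. Algorithm 1 establishes tractability but is not a practical replacement for the FAB iteration.
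- Unknown covariances, unbounded or time-dependent latent variables, and diffuse priors on unbounded loadings are not covered.

Extending the determinantal form to these cases, and maximizing it by an EM-type iteration, remain open.

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Near-optimal-sample estimators for spherical Gaussian mixtures. In *Advances in Neural Information Processing Systems 27*, 2014.

[2] R. F. Barber, M. Drton, and K. M. Tan. Laplace approximation in high-dimensional Bayesian regression. In *Statistical Analysis for High-Dimensional Data*. Springer, 2016.

[3] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1), 2023.

[4] M. Drton and M. Plummer. A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society B*, 79(2), 2017.

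[5] R. Fujimaki and S. Morinaga. Factorized asymptotic Bayesian inference for mixture modeling. In *Proceedings of AISTATS*, 2012.

[6] K. Hayashi, S. Maeda, and R. Fujimaki. Rebuilding factorized information criterion: asymptotically accurate marginal likelihood. In *Proceedings of ICML*, 2015.

[7] D. C. Hoyle. Automatic PCA dimension selection for high dimensional data and small sample sizes. *Journal of Machine Learning Research*, 9, 2008.

[8] T. A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44(2), 1982.

[9] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73(5), 2011.

[10] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68(4), 2004.

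[11] C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

[12] K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7, 2006.

[13] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[14] S. Watanabe. A widely applicable Bayesian information criterion. *Journal of Machine Learning Research*, 14, 2013.
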